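# Tight Logarithmic Factors for Overlapping Multi-Bandit Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The overlapping multi-bandit problem asks for the best arm in each of several groups that may share arms. The upper and lower bounds of Scarlett, Bogunovic, and Cevher for this problem differ by a logarithm of the number of arms and by iterated logarithms of the gaps. We show that the number of arms can be replaced by the unknown number $w$ of distinct best arms, and the iterated logarithms by the gap entropy plus one additive term. A single algorithm achieves this for all group structures, both in expectation and with high probability. The main term of our bound is optimal up to an absolute constant, as a function of the gaps and $w$. We also determine the worst-case logarithmic factor for each individual group structure, including that of top-$k$ ranking.

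## I. Introduction

In pure exploration for the multi-armed bandit (MAB), a learner samples noisy alternatives until it can reliably answer a question about their means. In the *overlapping multi-bandit problem* of Scarlett, Bogunovic, and Cevher [1], the $n$ arms belong to $m$ possibly overlapping groups, and the best arm of every group must be found with error probability at most $\delta$.

Let $\Delta_j$ be the gap of arm $j$, and let $H=\sum_j\Delta_j^{-2}$. It is shown in [1] that $\Omega(H\log\frac1\delta)$ pulls are necessary for Gaussian rewards, and that

$$O\Big(\sum_{j=1}^n\frac1{\Delta_j^2}\log\frac{n\log(e/\Delta_j)}{\delta}\Big)\tag{1}$$

pulls suffice.

As an example of the difference, suppose that thousands of trained models are compared for use on many devices, each of which can run only some of them. It may well happen that a handful of models account for all of the best choices. One would then like to pay for a union bound over that handful only, without knowing its size in advance. We show that this is possible, and that the remaining logarithmic factors are unavoidable.

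### A. Related Work

Disjoint groups were studied under a fixed budget in [2], [3]. A variant in which one evaluation informs several bandits appears in [4]. For arbitrary overlapping groups at a given confidence level, we know of no improvement on (1).

For a single group, the factor $\log n$ is unnecessary [5], [6], whereas an iterated logarithm is needed even for two arms [6], [7]. Chen and Li [8] conjectured that the correct overhead is the *gap entropy*. After progress in [9], this was proved in 2026 by Aronow, Kallus, and Lopatto [10] and by Yao, Zhao, and Zhou [11]. Their instance-independent algorithms compare all surviving arms with one reference arm, which is not available for general groups.

For top-$k$ selection, the lower/upper confidence bound (LUCB) algorithm [12] was sharpened in [13] using asymmetric confidence bounds; see also [14]. There, the number of arms to be found is known. General-purpose methods are optimal as $\delta\to0$ with the instance fixed [15], [16], or have an overhead polynomial in $n$ [17]. They do not settle the factors in (1).

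We use several ideas from this literature. Searching and then verifying is the approach of [18]. Allotting error probability in proportion to work, under growing budgets, comes from [9]. Our treatment of budgets that are too small has the same outline as the hard-arm/easy-arm analyses of [10], [11].

### B. Contributions

Let $w$ be the number of arms that are best in some group, let $\Delta_{(1)}\le\dots\le\Delta_{(n)}$ be the sorted gaps, and let $\mathrm{Ent}$ be the gap entropy (see Section II). Define

$$\Psi(\delta)=\sum_{j=1}^n\frac{1}{\Delta_{(j)}^{2}}\log\frac{\min\{j,w\}}{\delta}+H\cdot\mathrm{Ent},\qquad D=\frac1{\Delta_{(1)}^{2}}\log\log\frac{e^e}{\Delta_{(1)}}.\tag{2}$$

- **Upper bound (Theorem 3).** An algorithm given only the groups and $\delta$ uses $O(\Psi(\delta)+D)$ pulls. Up to a constant this never exceeds (1), and it can be smaller by a factor of order $\log n$. The case $m=1$ recovers the instance-independent upper bound of [10], [11].
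- **Every gap profile (Theorem 2).** No bound depending monotonically on the gaps and $w$ can improve on $\Psi(\delta)$ by more than a constant.
- **Every group structure (Theorem 1, Corollary 1).** If $w_{\max}$ is the largest value of $w$ that the groups allow, then for large $h$ the minimax cost over instances with $H\le h$ is $\Theta\big(h\log\frac{w_{\max}\log(en)}{\delta}\big)$.

The new algorithmic ingredients are a highest-first sampling rule that learns $w$ as it goes, confidence levels set by order of arrival, and a verification step whose confidence levels depend on degrees in a comparison graph.

## II. Problem Setup

We use the model of [1]. Arm $j\in\{1,\dots,n\}$ gives independent rewards with mean $\mu_j\in(0,1)$ that are sub-Gaussian with parameter at most $\frac12$. A *Gaussian instance* has normal rewards of variance $\frac14$. The known family $\mathcal G$ of $m$ groups covers all arms, and each group has at least two. An instance is *identifiable* if each $G\in\mathcal G$ has a unique best arm $j^*(G)$. This is assumed unless stated otherwise.

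Throughout, $\delta\in(0,0.1]$. An algorithm is *$\delta$-correct* if on every identifiable instance it stops and outputs $j^*$ with probability at least $1-\delta$. We write $T$ for its total number of pulls and $N_j$ for its pulls of arm $j$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

An *answer* is a map $\hat j$ with $\hat j(G)\in G$. Its *edges* are the ordered pairs $(\hat j(G),b)$ with $b\in G\setminus\{\hat j(G)\}$, and the *length* of $(a,b)$ is $\mu_a-\mu_b$. Edges of $j^*$ are *true edges*. The gap $\Delta_j$ is the length of the shortest true edge containing $j$, in agreement with [1, Eq. (3)]. In particular, $\Delta_{(1)}=\Delta_{(2)}$. The arms $j^*(G)$ are the *winners*, and $w\le\min\{m,n-1\}$ counts them without repetition.

For $r\ge0$, *class $r$* consists of the arms with $2^{-r-1}<\Delta_j\le2^{-r}$. Let $n_r$ be its size and $H_r$ its contribution to $H$. Summing over nonempty classes, set

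$$\mathrm{Ent}=\sum_r\frac{H_r}{H}\log\frac{H}{H_r}.$$

We also write $h_r=n_r4^r\in[H_r/4,H_r]$ and $w_r=\min\{n_r,w\}$.

### A. Auxiliary Results

The mean $\hat\mu$ of $t$ rewards of arm $j$ satisfies $\mathbb P[\pm(\hat\mu-\mu_j)\ge y]\le e^{-2ty^2}$ for each sign. We also use Gibbs' inequality: if $a_i,\pi_i>0$, $A=\sum_i a_i$, and $\sum_i\pi_i\le Z$, then

$$\sum_i a_i\log\frac1{\pi_i}\ge\sum_i a_i\log\frac{A}{Za_i}.\tag{3}$$

**Lemma 1.** (Change of measure [19, Lemma 1]) *Let $\mu,\mu'$ be Gaussian instances, not necessarily identifiable, that differ only in the mean of arm $j$, by $g$. If $\tau$ is a stopping time and $\mathcal A\subseteq\{\tau<\infty\}$ is determined by the history up to $\tau$, then*

$$2g^2\,\mathbb E_\mu[N_j(\tau)]\ge\mathrm{kl}(\mathbb P_\mu[\mathcal A],\mathbb P_{\mu'}[\mathcal A]),$$

*where $\mathrm{kl}$ is the binary relative entropy.*

For possibly infinite $\tau$, apply the cited result to $\min\{\tau,t\}$ and let $t\to\infty$. Recall that $\mathrm{kl}(p,q)\ge2(p-q)^2$ and $\mathrm{kl}(p,q)\ge p\log\frac1q-\log2$. The latter gives

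$$\mathrm{kl}(p,q)\ge\tfrac12\log\tfrac1q\qquad(p\ge0.9,\ q\le0.1).\tag{4}$$

The following facts are proved in Appendix A.

**Lemma 2.** (Properties of $\Psi$)

*(i) $\mathrm{Ent}\le2\log\log(en)+C$, and $H\cdot\mathrm{Ent}\le C\sum_j\Delta_j^{-2}\log\log(e^e/\Delta_j)$.*

*(ii) Increasing the sorted gaps and decreasing $w$ increases $\Psi(\delta)$ by at most a factor $C$.*

*(iii) For $B\ge H$ and $\eta\le0.1$,*

$$\Lambda(B,\eta):=\sum_rh_r\log\frac{Bw_r}{\eta h_r}\le C\Psi(\eta)+H\log\frac BH.$$

*Hence $\Lambda(B,\eta)/B$ is below any prescribed positive constant once $B/\Psi(\eta)$ exceeds a suitable constant.*

## III. Lower Bounds

For a class $\mathcal C$ of instances, let $T^*(\mathcal C)$ be the infimum of $\sup_{\mathcal C}\mathbb E[T]$ over $\delta$-correct algorithms. All instances constructed in this section are Gaussian. We begin with two sources of difficulty.

**Lemma 3.** (Independent signs) *Let $J$ be a set of arms. For $\sigma\in\{\pm1\}^J$, give arm $j\in J$ the mean $\theta_j+\sigma_jg_j$, keeping the other means fixed. If these instances are identifiable and have distinct correct answers, then they form a class with*

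$$T^*\ge\frac1{16}\sum_{j\in J}g_j^{-2}\log\frac{g_j^2\sum_{i\in J}g_i^{-2}}{\delta}.$$

*Proof.* Draw $\sigma$ uniformly, and let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. Let $\pi_j$ be the probability that the algorithm, run on $\sigma^j$, outputs the answer of $\sigma$. By symmetry, this is also the probability that it outputs the answer of $\sigma^j$ when run on $\sigma$. Hence $\sum_j\pi_j\le\delta$. Lemma 1, (4), and Jensen's inequality give $16g_j^2\,\mathbb E[N_j]\ge\log(1/\pi_j)$. Now apply (3). □

**Lemma 4.** (Unknown scales) *Let $Q$ be a set of arms, fix the other means, and let $0<g_0<\theta<1$. Suppose that all instances with $\mu_j\in[\theta-g_0,\theta)$ for $j\in Q$ are identifiable and share one correct answer. Suppose also that raising any one arm of $Q$ slightly above $\theta$ gives an identifiable instance with a different answer.*

*Let $n'_r\ge0$ be integers with $1\le\sum_rn'_r\le|Q|$ that vanish unless $2^{-r}<g_0$. Put $h'_r=n'_r4^r$ and $h'=\sum_rh'_r$. Consider the instances with at most $n'_r$ arms of $Q$ at $\theta-2^{-r}$ for each $r$, and the rest of $Q$ at $\theta-g_0$. They form a class with*

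$$T^*\ge c\sum_rh'_r\log\frac{h'}{h'_r}-Ch'.$$

The proof, in Appendix B, adapts the sample-count argument of [9]–[11]. Our first theorem finds both difficulties inside an arbitrary family of groups.

**Theorem 1.** (Lower bound for every group structure) *Suppose that some instance on $\mathcal G$ has exactly $w$ winners. Let $\mathcal C_{h,w}$ be the class of instances on $\mathcal G$ with $H\le h$ and at most $2w$ winners. For all $h$ above a threshold depending only on $\mathcal G$,*

$$T^*(\mathcal C_{h,w})\ge c\,h\log\frac{w\log(en)}{\delta}.$$

*Proof.* Fix an instance $\mu$ with $w$ winners, perturbed so that its means are distinct. For each winner $i$, let $s(i)$ be the highest arm for which $(i,s(i))$ is a true edge. These edges form a forest, since the highest vertex of a cycle would have two outgoing edges. A proper two-coloring yields a set $J$ of at least $w/2$ winners with $s(J)\cap J=\emptyset$.

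Let $\epsilon=\sqrt{4|J|/h}$, and move each $i\in J$ to $\mu_{s(i)}\pm\epsilon$. For large $h$, this only lowers means. Consider a group whose former winner is $a$:

- If $a\notin J$, then $a$ still wins, by a margin bounded below independently of $h$.
- If $a\in J$, then every member other than $a$ and $s(a)$ lies below $\mu_{s(a)}$ by such a margin.

Thus every choice of signs gives an identifiable instance, and any new winners lie in $s(J)$. All gaps are at least $\epsilon$, and those outside $J\cup s(J)$ are bounded below. So $H\le h/2+O(1)\le h$ for large $h$. The sign of $i$ is revealed by any group that produced the edge $(i,s(i))$. Lemma 3 now gives

$$T^*(\mathcal C_{h,w})\ge\frac h{64}\log\frac{|J|}\delta\ge ch\log\frac w\delta.\tag{5}$$

This suffices if $w\ge\sqrt n$ or $n<25$. Otherwise, return to $\mu$ and assign each non-winner to the lowest winner among the groups containing it. Some winner $a$ receives a set $Q$ with $|Q|\ge\sqrt n-1\ge4$. Every group meeting $Q$ is won by $a$ or by a strictly higher arm. Hence Lemma 4 applies with $\theta=\mu_a$ and $g_0=\theta/2$.

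Let $L=\lfloor\log_4|Q|\rfloor$, let $R$ be the largest integer with $L4^R\le h/4$, and take $n'_{R-i}=4^i$ for $0\le i<L$. The resulting instances have $w$ winners and $H\le(L+1)4^R+O(1)\le h$. Therefore $T^*(\mathcal C_{h,w})\ge ch\log L-Ch$. Since $L\ge c\log(en)$, a convex combination with (5) proves the theorem. □

**Theorem 2.** (Lower bound for every gap profile) *Let $0<d_1=d_2\le\dots\le d_n\le\frac14$ and $1\le w<n$, and let $\Psi_{d,w}(\delta)$ be $\Psi(\delta)$ evaluated at these values. Let $\mathcal D_{d,w}$ be the class of instances with at most $w$ winners and $\Delta_{(j)}\ge d_j$ for all $j$. For the groups $\{1,2\},\{1,3\},\dots,\{1,n\}$,*

$$T^*(\mathcal D_{d,w})\ge c\,\Psi_{d,w}(\delta).$$

*Proof.* Fix $\mu_1=\frac12$. We use three subclasses of $\mathcal D_{d,w}$.

First, give arm $j$ the mean $\frac12\pm d_j$ for $2\le j\le w$, and $\frac12-d_j$ for $j>w$. Lemma 3 gives

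$$T^*\ge\frac1{16}\sum_{j=2}^wd_j^{-2}\log\frac{j-1}\delta.\tag{6}$$

Second, assign arms $2,\dots,n$ uniformly at random to slots $2,\dots,n$. Slots $2,\dots,w$ have mean $\frac12+d_w$, and slot $j>w$ has mean $\frac12-d_j$. Fix $j>w$ and raise the occupant of slot $j$ to $\frac12+d_w$, a change of at most $2d_j$. Given the modified means, the raised arm is uniform among the $w$ arms above $\frac12$. These $w$ possibilities correspond to distinct original answers, all wrong for the modified instance. On average, the algorithm run on the modified instance therefore outputs the original answer with probability at most $\delta/w$. Applying Lemma 1, (4), and Jensen's inequality to each slot gives

$$T^*\ge\frac1{16}\sum_{j>w}d_j^{-2}\log\frac w\delta.\tag{7}$$

This is the analogue of the $\log k$ factor in top-$k$ selection [12]–[14].

Third, apply Lemma 4 with $Q=\{2,\dots,n\}$, $\theta=\frac12$, and $g_0=\frac13$, letting $n'_r$ count those of $d_2,\dots,d_n$ in class $r$. Since $d_1=d_2$, we have $H_r/8\le h'_r\le H_r$, where $H_r$ is computed from $d$. Thus $T^*\ge cH\cdot\mathrm{Ent}-CH$.

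Again using $d_1=d_2$, the bounds (6) and (7) together are at least a constant times the first sum in (2), which exceeds $H$. A convex combination completes the proof. □

**Remark 1.** The term $D$ cannot be dropped from a guarantee that one algorithm satisfies on all instances. With two arms, every $\delta$-correct algorithm has $\mathbb E[T]\ge cD$ along some sequence of vanishing gaps [6], [7].

## IV. Verification by Successive Elimination

Algorithm 1 tests a proposed answer by deleting its edges as they are confirmed. Catching one bad edge suffices to reject a wrong answer, so no union bound over arms is needed. However, a poor estimate of an arm affects all of its edges, so arms of high degree are estimated with higher confidence.

---

**Algorithm 1** VERIFY$(\hat j,B,\eta)$

**Require:** An answer $\hat j$, a budget $B=2^k$ with $k\ge1$, and $\eta\le0.01$

Let $E_0$ be the set of edges of $\hat j$. For $r=0,1,\dots$:

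1. Let $A_r$ be the set of arms met by $E_r$, and $\deg_r(j)$ the number of edges of $E_r$ containing $j$. Set $z_r=4^r|A_r|/B$ and $p_{j,r}=\eta z_r\deg_r(j)^{-13}$.
2. If $z_r>1$, or if step 3 would bring this call's pulls above $B$, **reject**.
3. Pull each $j\in A_r$ exactly $\lceil4^r\log(2/p_{j,r})\rceil$ times, and let $\hat\mu_j$ be the mean of these rewards.
4. Set $E_{r+1}=\{(a,b)\in E_r:\hat\mu_a-\hat\mu_b\le3\cdot2^{-r}\}$.
5. If $E_{r+1}=\emptyset$, pick any $(a,b)\in E_r$ and pull each end $B$ more times. **Accept** if the new empirical mean of $a$ exceeds that of $b$ by more than $(1+\sqrt{2\log k})/\sqrt B$, and **reject** otherwise.

---

A call makes at most $3B$ pulls. We set $A_r=E_r=\emptyset$ for rounds that are never reached, and call a round *played* if its step 3 is executed. On every run,

$$\sum_{r\text{ played}}z_r\le1.\tag{8}$$

Given the past, in a played round and for $y\ge1$,

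$$\mathbb P\big[|\hat\mu_j-\mu_j|>y2^{-r}\big]\le2(p_{j,r}/2)^{2y^2}\le2^{1-2y^2}p_{j,r}.\tag{9}$$

Arm $j$ *fails* in round $r$ if this event occurs with $y=1$. Unless one of its ends fails, an edge of length at most $2^{-r}$ is kept, and an edge of length above $5\cdot2^{-r}$ is deleted.

Let $\gamma=\max_G(\mu_{j^*(G)}-\mu_{\hat j(G)})$. Two facts hold for every answer $\hat j$.

- **(F1)** Both ends of an edge of length $g$ have gap at most $\max\{g,0\}+\gamma$. This is clear if the edge $(a,b)$ comes from a group $G$ with $a=j^*(G)$. Otherwise, use the true edge $(j^*(G),a)$ and, if $b\ne j^*(G)$, the true edge $(j^*(G),b)$.
- **(F2)** Each arm $j$ lies on an edge $e_j\in E_0$ of length at most $\Delta_j$. Take a group $G$ that attains $\Delta_j$. Use $(\hat j(G),j)$ if $\hat j(G)\ne j$, and otherwise join $j$ to the best other arm of $G$.

Next we bound the number of active arms. Let $\beta_r=\sum_sn_s\min\{1,8^{s-r}\}$. Let $O_r$ count the edges of length above $5\cdot2^{-r}$ that are kept in round $r$, with $O_r=0$ if the round is not played. Since $\deg_r(j)p_{j,r}\le\eta$, we have $\mathbb E[O_r]\le\eta\,\mathbb E|A_r|$.

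Suppose that $r\ge1$ and $\gamma\le20\cdot2^{-r}$. By (F1), all but $2O_{r-1}$ arms of $A_r$ have gap at most $30\cdot2^{-r}$, and there are at most $8^5\beta_r$ such arms. Induction, using $|A_0|=\beta_0$, $\beta_{r-1}\le8\beta_r$, and $16\eta\le\frac12$, then gives

$$|A_r|\le8^5\beta_r+2O_{r-1},\qquad\mathbb E|A_r|\le C\beta_r,\qquad\mathbb E[O_{r-1}]\le C\eta\beta_r.\tag{10}$$

**Lemma 5.** (Verification) *A wrong answer is accepted with probability at most $2\eta$. If $B\ge C(\Psi(\eta)+\Delta_{(1)}^{-2}\log k)$, the correct answer is accepted with probability at least $1-2\eta$.*

*Proof.* A wrong answer has an edge of negative length. It is deleted only if one of its two ends fails, which by (8) and (9) has probability at most $2\eta$.

For the correct answer, $\gamma=0$ and every edge starts at a winner. The average degree in round $r$ is therefore at most $2\min\{|A_r|,w\}$. Define the nonincreasing function

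$$\phi_r(u)=\log\frac1\eta+\log^+\Big(\frac B{4^r}\min\Big\{1,\frac wu\Big\}\Big).$$

By concavity of the logarithm, a round with $z_r\le1$ requests at most $C4^r|A_r|\phi_r(|A_r|)$ pulls. For $u,u'>0$, we have $\phi_r(u)-\phi_r(u')\le\log^+(u'/u)$, and so $u\phi_r(u)\le(u+u')\phi_r(u')$. Apply this with $u'=\beta_r$. By (10) and Markov's inequality for $\sum_{r\ge1}4^r\phi_r(\beta_r)O_{r-1}$, with probability at least $1-\eta$,

$$\sum_{r\text{ reached}}4^r|A_r|\phi_r(|A_r|)\le C\sum_r4^r\beta_r\phi_r(\beta_r).\tag{11}$$

For each nonempty class $s$, the bound $\beta_r\ge n_s\min\{1,8^{s-r}\}$ gives $\phi_r(\beta_r)\le\phi_s(n_s)+C|r-s|$. The right side of (11) is thus at most

$$C\sum_sh_s\sum_r2^{-|r-s|}\big(\phi_s(n_s)+|r-s|\big)\le C\Lambda(B,\eta).$$

On this event, Lemma 2(iii) shows that step 2 never rejects, so the final test is reached. Its edge has length at least $\Delta_{(1)}$, and its threshold is at most $\Delta_{(1)}/2$. It rejects with probability at most $\exp(-B\Delta_{(1)}^2/4)\le\eta$. □

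The next property lets us try all budgets without a union bound over them. Its proof is in Appendix C.

**Lemma 6.** (Early acceptances are rare) *Fix an instance and $\eta\le0.01$. Let $\rho_B$ be the maximum, over all answers $\hat j$, of the probability that VERIFY$(\hat j,B,\eta)$ accepts. Then $\sum_{B=2^k\le H}\rho_B\le C$.*

## V. LUCB-Type Algorithm

We first give a search procedure with a known budget $B$. The rewards of each arm are split into consecutive *batches* of sizes $1,2,4,\dots$. When an arm starts a batch of size $t$, the batch receives the *ticket* $\kappa$ if it is the $\kappa$-th batch of that size to be started by any arm.

Suppose that the latest completed batch of arm $j$ has size $t$, ticket $\kappa$, and empirical mean $\hat\mu_j$. Given a counter $v$, which serves as a running guess for $w$, set

$$\mathrm{LCB}(j)=\hat\mu_j-\sqrt{\frac1t\log\frac{2B}{\eta t}},\qquad\mathrm{UCB}(j)=\hat\mu_j+\sqrt{\frac1t\log\frac{2B\min\{\kappa,v\}}{\eta\kappa t}}.\tag{12}$$

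As in [13], the upper bounds need to be valid only for a few arms. Arm $a\in G$ *closes* $G$ if $\mathrm{LCB}(a)>\mathrm{UCB}(b)$ for every other $b\in G$. Such an arm is a *closer*, and a group without one is *open*. These notions always refer to the current bounds, so a group can reopen.

---

**Algorithm 2** SEARCH$(B,\eta)$

**Require:** A budget $B$ and $\eta\le0.01$

1. If $B<n$, **give up**. Otherwise, pull each arm once and set $v=1$.
2. While there are at least $v$ distinct closers, increase $v$ by one and recompute (12).
3. If no group is open, **return** the closer of each group.
4. Among all open groups $G$ and arms $a\in G$, choose a pair maximizing $\mathrm{UCB}(a)$. Let $b$ maximize $\mathrm{UCB}$ over $G\setminus\{a\}$.
5. If two more pulls would exceed $B$, **give up**. Otherwise, pull $a$ and $b$ once each, update (12), and go to step 2.

---

**Lemma 7.** (Search) *SEARCH returns a wrong answer with probability at most $\eta$. If $B\ge C\Psi(\eta)$, it returns the correct answer with probability at least $1-\eta$.*

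*Proof.* Let $K_t$ be the number of batches of size $t$ ever started. The batches started by an arm have total size at most twice its number of pulls. Hence, on every run,

$$\sum_tK_tt\le2B.\tag{13}$$

**Confidence bounds.** Number the winners in order of decreasing mean, breaking ties arbitrarily. Let $\mathcal E$ be the event that every completed batch, of arm $j$ with size $t$, ticket $\kappa$, and mean $\hat\mu$, satisfies

$$|\hat\mu-\mu_j|\le\sqrt{\frac1t\log\frac{2B}{\eta t}},\qquad\text{and}\qquad\mu_j-\hat\mu\le\sqrt{\frac1t\log\frac{2Bi}{\eta\kappa t}}\ \text{ if $j$ is the $i$-th winner}.$$

A ticket is fixed before any reward of its batch is seen. Given the history at that moment, the two conditions fail with probabilities at most $\eta^2t/B$ and $(\eta/i)^2\kappa t/(2B)$. Sum the first over all started batches, and the second over the started batches of each winner. Since $\kappa\le K_t$, (13) gives $\mathbb P[\mathcal E^c]\le2\eta^2+\eta^2\sum_ii^{-2}\le4\eta^2$.

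Assume $\mathcal E$ from now on. All lower bounds are then valid, and so are the upper bounds of the first $\min\{v,w\}$ winners. A group won by one of these arms can be closed only by its winner. In particular, once $v\ge w$ there are at most $w$ closers, so $v\le w+1$ throughout.

**Correctness.** After step 2 there are fewer than $v$ closers. If no group is open, the first $\min\{v,w\}$ winners are all closers. This forces $w<v$, so every group is closed by its winner.

**The selected arms.** Suppose that step 4 is reached, and let $i$ be the least index such that the $i$-th winner wins an open group. The first $\min\{i-1,v\}$ winners are closers, so $i\le v$. The upper bound of the $i$-th winner is therefore valid. By the choice of $a$ and the minimality of $i$,

$$\mathrm{UCB}(a)\ge\mu_{j^*(G)}.$$

This holds even if the upper bound of $j^*(G)$ itself is invalid.

If $a\ne j^*(G)$, it follows that $\mathrm{UCB}(a)-\mu_a\ge\Delta_a$. If $a=j^*(G)$, then since $G$ is open,

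$$(\mu_a-\mathrm{LCB}(a))+(\mathrm{UCB}(b)-\mu_b)\ge\mu_a-\mu_b\ge\max\{\Delta_a,\Delta_b\}.$$

In either case, the latest completed batch of some $j\in\{a,b\}$ is *costly*, meaning that one of the following holds:

- (a) $|\hat\mu-\mu_j|\ge\Delta_j/4$;
- (b) $j$ is a winner and $t\Delta_j^2\le16\log\frac{2B}{\eta t}$;
- (c) $t\Delta_j^2\le16\log\frac{2B\min\{\kappa,2w\}}{\eta\kappa t}$.

A batch of size $t$ remains the latest for at most $2t$ pulls of its arm. So the total number of pulls is at most $n+4S$, where $S$ is the total size of the costly batches. We now bound $S$, assuming $B\ge H$.

**Type (a).** Let $\Delta_j^{-2}Y_j$ be the total size of such batches in the entire reward sequence of arm $j$. If $Y_j>y$, one of them has $t\Delta_j^2>y/2$. A batch of size $t$ has type (a) with probability at most $2e^{-t\Delta_j^2/8}$, so $\mathbb P[Y_j>y]\le4e^{-y/16}$ for $y\ge16$. Thus $\mathbb E[e^{Y_j/32}]\le C$, and convexity gives

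$$\mathbb E\exp\Big(\frac1{32H}\sum_j\Delta_j^{-2}Y_j\Big)\le C.$$

Except with probability $\eta^2$, type (a) therefore contributes at most $CH\log\frac1\eta\le C\Lambda(B,\eta)$.

**Types (b) and (c).** Fix a class $r$, and put $\tau=64\cdot4^r$ and $\lambda=\log\frac{Bw_r}{\eta h_r}\ge1$. The inequality in (b) implies $t\le\tau\log\frac B{\eta4^r}$. The class has at most $w_r$ winners, so type (b) contributes at most

$$2\tau w_r\log\frac B{\eta4^r}=2\tau w_r\Big(\lambda+\log\frac{n_r}{w_r}\Big)\le Ch_r\lambda.$$

If $n_r\le w$, the same bound covers type (c), whose inequality implies that in (b). If $n_r>w$, then (c) implies $\kappa t\le4h_re^{\lambda-t/\tau}$. Batches of equal size have distinct tickets, so type (c) contributes at most

$$\sum_{t\in\{1,2,4,\dots\}}\min\{n_rt,\ 4h_re^{\lambda-t/\tau}\}\le Ch_r\lambda,$$

as is seen by splitting the sum at $t=\tau\lambda$.

Summing over classes gives $n+4S\le C\Lambda(B,\eta)$. By Lemma 2(iii), this is at most $B-2$ when $B\ge C\Psi(\eta)$, so the procedure does not give up. The exceptional events have total probability at most $5\eta^2\le\eta$. □

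The full algorithm doubles the budget. It spends error probability only on answers that have already passed one verification. Every call uses fresh rewards.

---

**Algorithm 3** Identification without knowledge of the gaps or of $w$

**Require:** Groups $\mathcal G$ and $\delta\le0.1$

Set $\eta=\delta/100$ and $\ell=0$. For stages $k=1,2,\dots$, with $B=2^k$:

1. Run SEARCH$(B,\eta)$. If it gives up, go to the next stage. Otherwise, let $\hat j$ be its answer.
2. If VERIFY$(\hat j,B,\eta)$ rejects, go to the next stage.
3. Increase $\ell$ by one. If VERIFY$(\hat j,B,\eta/\ell^2)$ accepts, **return** $\hat j$.

---

**Theorem 3.** (Upper bound) *For every family $\mathcal G$, Algorithm 3 is $\delta$-correct. On every identifiable instance,*

$$\mathbb E[T]\le C\big(\Psi(\delta)+D\big).$$

*Moreover, with probability at least $1-\delta$, it returns the correct answer within $C(\Psi(\delta)+D)$ pulls.*

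*Proof.* By Lemma 5, a wrong answer is returned with probability at most $\sum_\ell2\eta/\ell^2\le4\eta$.

Let $\ell_0$ be the number of times step 3 is reached in stages with $B\le H$. Lemma 6 gives $\mathbb E[\ell_0]\le C$. In a stage with $B>H$, we have $\ell\le\ell_0+1+\log_2(B/H)$. Writing $\Gamma=\Psi(\delta)+D+H\log(\ell_0+2)$, it follows that

$$\Psi(\eta/\ell^2)+\Delta_{(1)}^{-2}\log k\le C\Big(\Gamma+H\log\frac BH+\Delta_{(1)}^{-2}\log\big(B\Delta_{(1)}^2\big)\Big).$$

Since $\Delta_{(1)}^{-2}\le H\le\Gamma$ and $(\log u)/u\to0$, there is an absolute $C_0>1$ such that the budget conditions of Lemmas 5 and 7 hold whenever $B\ge C_0\Gamma$. Such stages come after $\ell_0$ is determined. Given the past, each one returns the correct answer with probability at least $1-5\eta$.

A stage uses at most $7B$ pulls. Hence $\mathbb E[T\mid\ell_0]\le C\Gamma\sum_{i\ge0}(10\eta)^i\le C\Gamma$, and taking expectations proves the first bound.

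By Markov's inequality, $\ell_0\le C/\delta$ with probability at least $1-\delta/2$, in which case $\Gamma\le C(\Psi(\delta)+D)$. The second claim follows because $\delta/2+5\eta+4\eta\le\delta$. □

By Lemma 2(i), $\Psi(\delta)+D$ is at most a constant times the sum in (1). When $w$, $\delta$, and the gaps are of constant order, the cost falls from $O(n\log n)$ to $O(n)$, however many groups there are.

**Corollary 1.** (Minimax sample complexity) *The lower bounds of Theorems 1 and 2 are tight up to absolute constants, and the matching upper bounds hold for every $\mathcal G$. In particular, if $w_{\max}$ is the largest number of winners of any instance on $\mathcal G$, then for all sufficiently large $h$,*

$$T^*(\{H\le h\})=\Theta\Big(h\log\frac{w_{\max}\log(en)}{\delta}\Big).$$

*Proof.* Suppose that $\Psi(\delta)\le\bar\Psi$ throughout a class. Run SEARCH$(2^i\lceil C\bar\Psi\rceil,4^{-i}\delta/100)$ for $i=0,1,\dots$ until an answer is returned. On any instance, the budget condition of Lemma 7 holds for large $i$, so this algorithm is $\delta$-correct. On the class, the condition holds for every $i$, so the expected cost is $O(\bar\Psi)$. Parts (i) and (ii) of Lemma 2 supply the required $\bar\Psi$ for the two theorems. □

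## VI. Application to Top-$k$ Ranking

For $1\le k<n$, finding the best $k$ arms in order is equivalent to the overlapping problem whose groups are all sets of $n-k+1$ arms [1, Sec. VI]. Write the means as $\mu_{[1]}>\dots>\mu_{[k]}>\mu_{[k+1]}\ge\dots\ge\mu_{[n]}$, with $\mu_{[0]}=\infty$. The $i$-th best arm has gap $\min\{\mu_{[i-1]}-\mu_{[i]},\,\mu_{[i]}-\mu_{[i+1]}\}$ if $i\le k$, and $\mu_{[k]}-\mu_{[i]}$ otherwise. Although there are $\binom n{k-1}$ groups, there are exactly $k$ winners. Theorem 3 and Corollary 1 therefore give the following.

**Corollary 2.** (Top-$k$ ranking) *There is a $\delta$-correct top-$k$ ranking algorithm with*

$$\mathbb E[T]\le C\Big(\sum_{j=1}^n\Delta_{(j)}^{-2}\log\frac{\min\{j,k\}}\delta+H\cdot\mathrm{Ent}+D\Big).$$

*For large $h$, the minimax cost over instances with $H\le h$ is $\Theta\big(h\log\frac{k\log(en)}\delta\big)$.*

This concerns the number of pulls only. As written, the algorithms work with an explicit list of the groups.

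## VII. Conclusion

The logarithmic overhead in the overlapping multi-bandit problem is governed by the number of distinct winners and by the gap entropy, and neither needs to be known. Our lower bounds are minimax statements: one fixes the groups and varies the gaps, and the other fixes a gap profile and uses particular groups. We do not claim optimality for each individual combination of groups and means. For one group, [10], [11] prove such a statement after averaging over relabelings. Finding its analogue for group structures without symmetry remains open.

## Appendix

### A. Proof of Lemma 2

(i) Applying (3) with $\pi_r=\frac1{(r+1)(r+2)}$ gives $H\cdot\mathrm{Ent}\le2\sum_rH_r\log(r+2)$, which implies the second claim. For the first, let $R$ be the largest nonempty class and use $\pi_{R-r}$ in place of $\pi_r$. Since $\sum_r(H_r/H)4^{R-r}\le4n$, Jensen's inequality gives

$$\mathrm{Ent}\le2\sum_r\frac{H_r}H\log(R-r+2)\le2\log\big(2+\log_4(4n)\big).$$

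(ii) The first sum in (2) does not increase. To bound the new entropy term, apply (3) with $\pi_r=\sum_{s\ge r}2^{r-s-1}H_s/H$, computed from the old gaps. A gap $\Delta$ that moves from class $s$ to class $r\le s$ contributes at most

$$4^{r-s+1}\Delta^{-2}\Big(\log\frac H{H_s}+s-r+1\Big)\le C\Delta^{-2}\Big(1+\log\frac H{H_s}\Big).$$

These contributions sum to at most $CH(1+\mathrm{Ent})$.

(iii) We have

$$\Lambda(B,\eta)\le\sum_rh_r\log w_r+H\log\frac4\eta+H\cdot\mathrm{Ent}+H\log\frac BH.$$

For $i\le n_r$ we have $\min\{i,w\}\ge iw_r/n_r$, so $n_r\log w_r\le n_r+\sum_{i\le n_r}\log\min\{i,w\}$. The arms of class $r$ occupy distinct positions in the sorted order. Hence $\sum_rh_r\log w_r\le H+\sum_j\Delta_{(j)}^{-2}\log\min\{j,w\}$. The last assertion follows from $\Psi(\eta)\ge H$. □

### B. Proof of Lemma 4

Fix a $\delta$-correct algorithm whose largest expected cost $\bar T$ on the class is finite. Let $R$ be the largest index with $n'_R>0$, and let $I=\{r\le R:n'_r\ge2^{R-r}\}$. An index $r\le R$ outside $I$ has $h'_r/h'\le2^{r-R}$. Since $p\log\frac1p\le\sqrt p$, such indices contribute $O(h')$ to the sum in the lemma. We use only the scales in $I$.

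**One arm.** Fix $j\in Q$, and place the rest of $Q$ with at most $n'_r-1$ arms at each scale $r\in I$ and the others at $\theta-g_0$. Let $\mathbb P_r$ correspond to $\mu_j=\theta-2^{-r}$, and $\mathbb P_*$ to $\mu_j=\theta$. Put $\alpha_r=4^{-r}\mathbb E_r[N_j]$.

Let $\mathcal A$ be the event that the algorithm stops with the common answer. Then $\mathbb P_*[\mathcal A]\le\delta$. Indeed, $\mathcal A\cap\{T\le t\}$ has probability at most $\delta$ for $\mu_j$ slightly above $\theta$, and this probability is continuous in $\mu_j$.

Apply Lemma 1 and Pinsker's inequality, stopping at termination or just before $N_j$ would reach $4^r/16$. This gives $\mathbb P_r[\mathcal A,\ N_j<4^r/16]\le\delta+\frac14$. By correctness and Markov's inequality, the event

$$\mathcal A_r=\mathcal A\cap\{4^r/16\le N_j\le4^{r+1}\alpha_r\}$$

has $\mathbb P_r[\mathcal A_r]\ge0.3$. Lemma 1 then yields $\mathbb P_*[\mathcal A_r]\ge e^{-7\alpha_r-3}$.

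On $\mathcal A_r$ we have $\frac1{4\alpha_r}\le4^r/N_j\le16$. Summing a geometric series shows that $\sum_r\mathbf 1\{\mathcal A_r\}/\alpha_r\le C$ on every run. Taking $\mathbb P_*$-expectations and using $1/\alpha\ge e^{-\alpha}$, we obtain $\sum_{r\in I}e^{-8\alpha_r}\le C$. The scales in $I$ carry at least half of $h'$, so (3) gives

$$\sum_{r\in I}n'_r\,\mathbb E_r[N_j]\ge X:=\frac18\sum_rh'_r\log\frac{h'}{h'_r}-Ch'.\tag{14}$$

**Averaging.** For a vector $\mathbf k=(k_r)_{r\in I}$, arrange $Q$ uniformly at random with exactly $k_r$ arms at scale $r$. Let $\tau_r(\mathbf k)$ be the expected number of pulls of a uniformly chosen arm at scale $r$, or zero if there is none. Let

$$K=\prod_{r\in I}\{\lfloor n'_r/2\rfloor,\dots,n'_r-1\},\qquad K^+=\prod_{r\in I}\{\lfloor n'_r/2\rfloor,\dots,n'_r\}.$$

For $\mathbf k\in K$, average (14) over $j$ and over arrangements of the other arms with counts $\mathbf k$. This gives $\sum_rn'_r\tau_r(\mathbf k+\mathbf e_r)\ge X$, where $\mathbf e_r$ is a unit vector. Since $k_r+1\ge n'_r/2$,

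$$|K^+|\,\bar T\ge\sum_{\mathbf k\in K^+}\sum_rk_r\tau_r(\mathbf k)\ge\frac12\sum_{\mathbf k\in K}\sum_rn'_r\tau_r(\mathbf k+\mathbf e_r)\ge\frac{|K|X}2.$$

Finally, $|K^+|/|K|\le\prod_{r\in I}(1+2/n'_r)\le e^4$. □

### C. Proof of Lemma 6

Define the nondecreasing concave function $F(y)=\sum_j\min\{\Delta_j^{-2},y\}$. Let $\mathcal X$ consist of $1$ and the values $g^{-2}$, where $g$ ranges over lengths of true edges. We prove two bounds, each for an arbitrary answer, and then sum them.

**Claim 1.** *If $F(y)\ge2B$, then $\rho_B\le C(y/B)^6$.*

*Proof.* Let $u=B/y$, and assume $u\ge1$. Choose weights $0\le f_j\le\min\{\Delta_j^{-2},y\}$ with sum $2B$, and take the edges $e_j$ from (F2). If $e_j$ is deleted in round $r$ with neither end failing, then $j\in A_r$ and $f_j\le\Delta_j^{-2}<4^r$. By (8), such arms have total weight at most $B$.

Let $\omega_{i,r}$ be the total weight of the arms $j$ for which $e_j$ lies in $E_r$ and contains $i$. Acceptance requires

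$$\sum_{r,i}\omega_{i,r}\mathbf 1\{i\text{ fails in round }r\}\ge B.\tag{15}$$

Note that $\sum_i\omega_{i,r}\le4B$ and $\omega_{i,r}\le2y\deg_r(i)$.

Call $(i,r)$ *heavy* if $\omega_{i,r}>B/\sqrt u$. Each round has at most $4\sqrt u$ heavy arms, each of degree above $\sqrt u/2$. By (8) and (9), the probability of any heavy failure is at most $4\sqrt u\,(2/\sqrt u)^{13}=Cu^{-6}$.

Let $Z$ be the part of the sum in (15) that is not heavy, and put $\lambda=\sqrt u/B$. Given the past, failures within a round are independent. Each term of $Z$ has conditional moment generating function at $\lambda$ bounded by $\exp(2\lambda\omega_{i,r}p_{i,r})$. Over played rounds, $\sum_{r,i}\omega_{i,r}p_{i,r}\le4\eta B$ on every run. The resulting exponential supermartingale gives $\mathbb E[e^{\lambda Z}]\le e^{8\eta\sqrt u}$. Thus $\mathbb P[Z\ge B]\le e^{-\sqrt u/2}\le Cu^{-6}$. □

**Claim 2.** *Let $x$ be the largest element of $\mathcal X$ not exceeding $B=2^k$, and let $q$ count the arms with $\Delta_j^{-2}>x$. If $q\ge1$, then $\rho_B\le k^{-2}+CqF(x)/B$.*

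*Proof.* Since $F(x)\ge x$, we may assume $B>4x$. Summing (10) shows that

$$\sum_{r\le s}4^r\,\mathbb E|A_r|\le CF(4^s)\qquad\text{whenever }\gamma\le20\cdot2^{-s}.\tag{16}$$

*Case 1: $\gamma\ge B^{-1/2}$.* As $\gamma$ is the length of a true edge, $\gamma^{-2}\le x$. Choose $s$ with $2^{-s-1}<\gamma\le2^{-s}$, so that $4^s\le x$. The answer has an edge of length $-\gamma$, which must be deleted for acceptance.

Deletion in a round $r\le s$ has probability at most $2\eta4^r\,\mathbb E|A_r|/B$. Deletion in round $s+i$ requires the event in (9) at one end, with $y=2^{i-2}+1$. This has probability at most $2^{2-2y^2}\eta4^{s+i}\,\mathbb E|A_s|/B$. Summing and using (16) gives $CF(x)/B$.

*Case 2: $\gamma<B^{-1/2}$.* Call an edge *long* if its length exceeds $B^{-1/2}$, and *short* otherwise. If $(\hat j(G),b)$ is long with length $g$, then the true edge $(j^*(G),b)$ has length in $[g,2g]$. By the definition of $x$, this forces $g\ge x^{-1/2}/2$. By (F1), the ends of a short edge have gap at most $2B^{-1/2}<x^{-1/2}$, so they are among the $q$ arms.

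Let $s$ be the least integer with $5\cdot2^{-s}<x^{-1/2}/2$. Then $4^s\le400x$ and $\gamma\le20\cdot2^{-s}$. Let $M_r$ count the long edges in $E_r$. We have $M_{s+1}\le O_s$, and in each later round a long edge survives with conditional probability at most $2\eta$. Hence, for $r>s$,

$$\mathbb E\big[|A_r|\mathbf 1\{M_r\ge1\}\big]\le(q+2)\,\mathbb E[M_r]\le(q+2)(2\eta)^{r-s}\,\mathbb E|A_s|.\tag{17}$$

The final test accepts a short edge with probability at most $e^{-2\log k}=k^{-2}$. If it uses a long edge, then $M_r\ge1$ in every played round. Fix one of the $q$ arms, say $j$. Since $\Delta_j^{-2}\in\mathcal X$, we have $\Delta_j^{-2}>B$, whereas $4^r\le B$ in every played round. So $e_j$ can be deleted only through a failure. Acceptance with a long final edge therefore has probability at most

$$\frac{2\eta}B\sum_r4^r\,\mathbb E\big[|A_r|\mathbf 1\{M_r\ge1\}\big]\le\frac{CqF(x)}B,$$

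by (16), (17), and $F(400x)\le400F(x)$. □

**Summation.** List $\mathcal X$ as $x_1>x_2>\cdots$. Let $q_i$ count the arms with $\Delta_j^{-2}>x_i$, and let $u_i=F(x_i)/x_i$. The values $x_1,\dots,x_{i-1}$ come from distinct pairs of these $q_i$ arms. Therefore

$$u_i\ge\max\{1,q_i\}\ge\sqrt{i/2},$$

and $q_i\ge2$ for $i\ge2$. Consider the budgets $B\le H$ for which $x=x_i$ in Claim 2.

At most $\log_2u_i$ of them satisfy $B\le F(x_i)/2$. For these, $y=2B/u_i\le x_i$ has $F(y)\ge2B$ by concavity. By Claim 1, they contribute at most $Cu_i^{-6}\log_2u_i\le Ci^{-5/2}$.

It remains to treat $B>F(x_i)/2$. For $i=1$ we have $F(x_1)=H$, so there is at most one such budget. For $i\ge2$, the $q_i$ arms have $\Delta_j^{-2}>B$, and so $F(2B/q_i)\ge2B$. Claim 1 gives $\rho_B\le Cq_i^{-6}$. Combining this with Claim 2 through a geometric mean,

$$\rho_B\le k^{-2}+Cq_i^{-5/2}\sqrt{F(x_i)/B}.$$

Over these budgets, the second terms sum to at most $Ci^{-5/4}$. In total,

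$$\sum_{B\le H}\rho_B\le1+\sum_kk^{-2}+C\sum_ii^{-5/4}\le C.\qquad\square$$

## References

[1] J. Scarlett, I. Bogunovic, and V. Cevher, "Overlapping multi-bandit best arm identification," in *IEEE Int. Symp. Inf. Theory (ISIT)*, 2019, pp. 2544–2548.

[2] V. Gabillon, M. Ghavamzadeh, A. Lazaric, and S. Bubeck, "Multi-bandit best arm identification," in *NIPS*, 2011.

[3] S. Bubeck, T. Wang, and N. Viswanathan, "Multiple identifications in multi-armed bandits," in *ICML*, 2013.

[4] "Semi-overlapping multi-bandit best arm identification for sequential support network learning," arXiv:2512.24959.

[5] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," in *ICML*, 2013.

[6] K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck, "lil'UCB: An optimal exploration algorithm for multi-armed bandits," in *COLT*, 2014.

[7] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, vol. 35, 1964.

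[8] L. Chen and J. Li, "Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture," in *COLT*, 2016.

[9] L. Chen, J. Li, and M. Qiao, "Towards instance optimal bounds for best arm identification," in *COLT*, 2017.

[10] P. M. Aronow, N. Kallus, and P. Lopatto, "A positive resolution of the gap-entropy conjecture," arXiv:2609.10529, 2026.

[11] J. Yao, J. Zhao, and X. Zhou, "Gap entropy and almost instance-wise optimal best-arm identification," arXiv:2609.13703, 2026.

[12] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone, "PAC subset selection in stochastic multi-armed bandits," in *ICML*, 2012.

[13] M. Simchowitz, K. Jamieson, and B. Recht, "The simulator: Understanding adaptive sampling in the moderate-confidence regime," in *COLT*, 2017.

[14] L. Chen, J. Li, and M. Qiao, "Nearly instance optimal sample complexity bounds for top-k arm selection," arXiv:1702.03605, 2017.

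[15] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *COLT*, 2016.

[16] R. Degenne, W. M. Koolen, and P. Ménard, "Non-asymptotic pure exploration by solving games," in *NeurIPS*, 2019.

[17] L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang, "Nearly optimal sampling algorithms for combinatorial pure exploration," in *COLT*, 2017.

[18] Z. Karnin, "Verification based solution for structured MAB problems," in *NIPS*, 2016.

[19] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, vol. 17, no. 1, pp. 1–42, 2016.
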